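# The Price of Instance-Wise Optimality in Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-armed bandit (MAB) problem with cost subsidy, the agent seeks the cheapest arm whose mean reward is within a factor $1-\alpha$ of the best. Sinha et al. (2021) found the worst-case regret of this problem and asked how to define and attain instance-wise optimality. We answer this question both in the limit and at finite horizons. The optimal asymptotic regret on an instance $\mu$ is $C(\mu)\log T$, where $C(\mu)$ is the value of an explicit program. Our main result characterizes, up to constants and one logarithmic factor, all functions $F$ for which a policy can guarantee regret $F(C(\mu))$ on every instance. The criterion composes $F$ with itself, and it yields sharp exponents for three or more arms and any positive subsidy. The best uniform multiple of $C$ is $\tilde\Theta(T^{1/11})$. The best power of $C$ in a logarithmic regret bound is $(\sqrt{33}-1)/4$. If the leading term must be $C\log T$, the critical power of $C$ in the remainder is $(1+\sqrt{17})/4$. We also determine the trade-off between worst-case and instance-wise regret, including its dependence on the number of arms.

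## 1 Introduction

In the classical stochastic MAB problem, every instance has an intrinsic difficulty, namely the coefficient of $\log T$ in the lower bound of Lai and Robbins (1985). For Gaussian rewards, this coefficient also governs finite horizons. UCB stays within a constant factor of it (Auer et al., 2002), and a single policy can have this property while being asymptotically optimal and minimax optimal (Lattimore, 2018).

Sinha et al. (2021) introduced a variant in which arms have known prices, motivated by SMS routing and online advertising. The agent accepts any arm whose mean is at least a $1-\alpha$ fraction of the best mean, and wants the cheapest such arm. They showed that the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$. In their experiments, the minimax algorithm lost to simpler ones on well-separated instances. They left instance-wise optimality as their first open problem.

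We show that the answer differs sharply from the classical one. Instance-wise optimality is attainable as $T\to\infty$, but at a finite horizon it has a polynomial price, which we determine.

### 1.1 Problem Formulation

There are $K$ arms with known costs $0\le c_1<\dots<c_K\le1$. Let $\sigma=\min_j(c_{j+1}-c_j)$. Arm $j$ gives independent Gaussian rewards with unknown mean $\mu_j>0$ and variance one. The horizon $T\ge2$ and the subsidy factor $\alpha\in(0,1)$ are known.

Write $\gamma=1-\alpha$ and $\mu^*=\max_j\mu_j$. An arm is *feasible* if $\mu_j\ge\gamma\mu^*$, and $i_*$ is the cheapest feasible arm. The quality gap, cost gap and loss of arm $j$ are
$$q_j=(\gamma\mu^*-\mu_j)_+,\qquad \kappa_j=(c_j-c_{i_*})_+,\qquad \ell_j=q_j+\kappa_j .$$
As in Sinha et al. (2021), we measure the sum of quality and cost regret,
$$\mathrm{Reg}_T(\mu)=\sum_j\ell_j\,\mathbf E_\mu[N_j],$$
where $N_j$ is the number of pulls of arm $j$. Finite-time statements concern $\mu\in(0,1]^K$. Our algorithms do not use the upper limit $1$, and larger means only change the constants in their analysis.

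The letter $A$ denotes a constant that may change from line to line. It depends only on $\alpha$ and the cost vector, unless we say that it depends only on $\alpha$.

**Choice of Reward Model.** Gaussian rewards give an exact asymptotic constant. The upper bounds in Theorems 2 and 3 use only sub-Gaussian tails, so they also cover rewards in $[0,1]$.

### 1.2 Related Work

**Bandits with Cost Subsidy.** The closest works are those of Juneja et al. (2025, 2026). They prove instance-dependent lower bounds on the number of suboptimal pulls, and instance-dependent upper bounds for algorithms that examine arms in order of cost. We use that ordering, together with the optimistic feasible set of Sinha et al. (2021). Our results determine how close a finite-time upper bound, for any algorithm, can come to the optimal asymptotic constant.

**Asymptotic Optimality.** Our benchmark is the program of Graves and Lai (1997) for the present loss. Such programs are attained in many structured bandit problems (Combes et al., 2017; Dong and Ma, 2023). Algorithm 2 follows the pattern of learning, verifying and falling back used by Karnin (2016) and Lattimore and Szepesvári (2017). What is new in it is the control of the remainder term.

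**Finite Horizons and Adaptation.** Asymptotic constants can understate finite-sample difficulty (Simchowitz et al., 2017; Garivier et al., 2019). Wagenmaker and Foster (2023) study the cost of learning a Graves–Lai allocation in general reward-maximization problems. Trade-offs between regret guarantees appear in Lattimore (2015) and Hadiji (2019).

### 1.3 Our Contributions

Let $C(\mu)$ be the asymptotic constant defined in Section 2, and let $H=H(\mu)=\max\{1,C(\mu)\}$.

**Characterization.** We give a criterion on $F$ that is necessary and sufficient, up to constants and a factor $\log T$, for the guarantee $\mathrm{Reg}_T\le F(H)$. It holds for every $\alpha\in(0,1)$ and every cost vector with $K\ge3$ (Theorems 1 and 2). One explicit algorithm, given $F$, attains the guarantee.

**Sharp Exponents.** The table lists the main consequences. Its first, second and fourth rows ignore logarithmic factors.

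| Guarantee on all instances | Best possible value | Source |
|---|---|---|
| $\mathrm{Reg}_T\le B$ | $B=K^{1/3}T^{2/3}$ | Sinha et al. (2021) |
| $\mathrm{Reg}_T\le rH$, for fixed $K$ | $r=T^{1/11}$ | Corollary 1 |
| $\mathrm{Reg}_T\le H^p\,\mathrm{polylog}\,T$ | $p=(\sqrt{33}-1)/4\approx1.186$ | Corollary 1 |
| $\mathrm{Reg}_T\le\min\{B,rH\}$ | $r=KT/B+(K^9T^4/B^3)^{1/10}$ | Theorem 3 |

**Asymptotically Optimal Algorithm.** We give a policy with regret $(1+o(1))C\log T+O(H^p)$ for any $p>(1+\sqrt{17})/4\approx1.281$. No exponent below this threshold is possible, even with a larger constant in front of $\log T$ (Theorem 4).

### 1.4 Outline

Section 2 defines the benchmark and the criterion. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 adds constraints on the worst case and on the leading term. Complete proofs are in the appendices.

## 2 Instance-Wise Guarantees

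Fix an arm $k$, an allocation $a=(a_j)_{j\ne k}\ge0$ and a vector $\nu\in\mathbb R^K$. Let $d^k_a(\nu)\ge0$ be the square root of the infimum of the quantities
$$a_j(\nu_k/\gamma-\nu_j)_+^2\qquad(j\ne k),\tag{1}$$
$$a_i(z-\nu_i)_+^2+\sum_{j>k}a_j(\nu_j-z/\gamma)_+^2\qquad(i<k,\ z\ge\gamma\nu_k).\tag{2}$$
Quantity (1) measures the evidence that arm $j$ does not make arm $k$ infeasible. Quantity (2) measures the evidence that the cheaper arm $i$ is infeasible. Define
$$C(\mu)=\inf\Big\{\sum_{j\ne i_*}a_j\ell_j:\ d_a^{i_*}(\mu)^2\ge2\Big\}.\tag{3}$$
This is finite exactly when $\mu_{i_*}>\gamma\mu_j$ for all $j\ne i_*$.

Call a sequence of policies *consistent* if its regret is $o(T^b)$ for every $b>0$ on every $\mu\in(0,\infty)^K$ with $C(\mu)<\infty$.

**Proposition 1.** *Every consistent sequence of policies has $\liminf_T\mathrm{Reg}_T(\mu)/\log T\ge C(\mu)$ whenever $C(\mu)<\infty$.*

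Theorem 4 attains this bound, so $C$ is the right benchmark. Without a subsidy, (1) and the usual analysis of UCB give regret $O(C\log T+K)$. With a subsidy, the attainable guarantees are the following.

**Definition 1 (Admissible functions).** Let $F:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, and put $F(\infty)=\sup F$. For $x\ge1$, let
$$\Phi(x)=\min_{\min\{x,\sqrt{F(x)}\}\le u\le x}\ u\,F\big(\min\{u^2,\,x^2/u\}\big),\qquad \Psi(x)=F(x^2).$$
For $S\in[1,\infty]$, we call $F$ *$S$-admissible* if, for every $x\ge1$,
$$\min\{\Phi(x),\Psi(x)\}\ge x^2\qquad\text{or}\qquad\max\{\Phi(x),\Psi(x)\}\ge S.\tag{4}$$

Suppose a cheap arm lies within $1/x$ of the threshold set by a dearer arm. Then $\Phi(x)$ and $\Psi(x)$ are the numbers of pulls of these two arms that the guarantee permits. Condition (4) says that the agent can either resolve the gap or spend the whole horizon on one of the two arms.

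## 3 Lower Bound

**Theorem 1.** *Let $K\ge3$. There is a constant $A$ such that, for every $T$ and every $F$ as in Definition 1, the following holds. If some policy has $\mathrm{Reg}_T(\mu)\le F(H(\mu))$ for all $\mu\in(0,1]^K$, then $y\mapsto AF(Ay)$ is $T$-admissible.*

### 3.1 Proof Overview

**Definition 2 (Family of instances).** Let $\varepsilon=\alpha\gamma^2/24$. For $|g|,|s|\le\varepsilon$, the instance $\mu(g,s)$ satisfies
$$\gamma\mu_2-\mu_1=g,\qquad\gamma\mu_3-\mu_1=s,\qquad\mu_j=1/4\quad(j\ge4).$$
It is *anchored* either at arm 1, by $\mu_1=\gamma/2$, or at arm 2, by $\mu_2=1/2$.

Take $g=s\asymp1/x$. Arm 2 is optimal, so sampling it is free, and about $x^2$ pulls of arm 1 show that arm 1 is infeasible. Each of these pulls loses about $1/x$, so $H\asymp x$.

The guarantee therefore allows only about $m=F(x)$ pulls of arm 3. The agent cannot exclude that arm 3 is higher by $m^{-1/2}$. On that second instance each pull of arm 1 loses about $m^{-1/2}$, while $H=O(m)$. Applying the guarantee there gives
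$$x^2\lesssim\sqrt{F(x)}\;F(F(x)).$$
For $F(y)=y^p$, this reads $p^2+p/2\ge2$. A third instance, with $g=s<0$, prevents the agent from simply staying on arm 2. The proof is in Appendix B.

## 4 Witness-Search Based Algorithm

Let $F$ be $S$-admissible. Let $X$ be the least $x\ge1$ with $\max\{\Phi(x),\Psi(x)\}\ge S$, and put $X=\infty$ if $S=\infty$.

Set $\beta=\lceil96\log T\rceil$. From the current counts $N_j$ and empirical means $\hat\mu_j$, define
$$n_j=N_j/\beta,\qquad\delta_j=n_j^{-1/2},\qquad L_j=\hat\mu_j-\delta_j/2,\qquad U_j=\hat\mu_j+\delta_j/2 .$$
We call $\delta_j$ the *width* of arm $j$. Arm $j$ is *plausible* if $U_j\ge\gamma\max_lL_l$. Let $i$ be the cheapest plausible arm (arm 1 if there is none), and let $h$ maximize $U_j$.

A *pair* is a couple $(k,w)$ with $i<k\le w$ whose *margin*
$$e_{kw}=\gamma U_w-\max_{l<k}L_l$$
is positive. It represents the hypothesis that $k$ is optimal and that $w$ is a witness to the infeasibility of all cheaper arms. Its *level* is
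$$\min\big\{x\ge1:\ 1/e_{kw}\le x\ \text{ and }\ (c_w-c_k)/e_{kw}^2\le F(x)\big\},$$
or $\infty$ if there is no such $x$. The algorithm tests the hypothesis of lowest level first.

**Algorithm 1: Cost-Subsidized Witness Search (CS-WS)**

*Input:* $T$, $S$ and an $S$-admissible $F$. Pull each arm $\beta$ times. In each later round, apply the first rule that fits.

1. If there is no pair, pull $i$.
2. If the lowest level is at most $X$, let $(k,w)$ attain it.
   - (a) If $\delta_w>\delta_i$ and $\delta_w\ge c_w-c_i$, pull $w$.
   - (b) Otherwise, pull the cheapest plausible $j<k$ with $\delta_j\ge\delta_w$, or $w$ if there is none.
3. If $\Phi(X)\ge S$, pull $i$.
4. Otherwise, proceed as follows.
   - (a) If no pair has $k=w$, take a pair $(k,w)$ of largest margin and pull the wider of $i$ and $w$.
   - (b) Otherwise, fix a pair $(w,w)$. If $L_w<\gamma U_h$, pull the widest of $i$, $w$ and $h$.
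   - (c) If instead $L_w\ge\gamma U_h$, pull the cheapest plausible $j<w$ with $\delta_j\ge\max\{\delta_w,1/X\}$, or $w$ if there is none.

**Theorem 2.** *If $F$ is $S$-admissible, then for all $\mu\in(0,1]^K$, CS-WS satisfies*
$$\mathrm{Reg}_T(\mu)\le A\,(K\log T+T/S)\,F(A\,H(\mu)).$$
*If $\sup F<S$ or $S=\infty$, the constant $A$ depends only on $\alpha$.*

With $S=T$, this matches Theorem 1 up to constants and a factor $\log T$. Questions about attainable guarantees thus reduce to checking (4). For example, a constant $F\equiv M$ is $T$-admissible exactly when $M\ge T^{2/3}$, which recovers the minimax exponent.

**Corollary 1.** *Fix $\alpha$ and a cost vector with $K\ge3$.*

*(a) The least $r$ for which some policy has $\mathrm{Reg}_T\le rH$ on all instances lies between $T^{1/11}/A$ and $AT^{1/11}\log T$, for all large $T$.*

*(b) Let $p_1=(\sqrt{33}-1)/4$. Some policy has $\mathrm{Reg}_T\le AH^{p_1}\log T$ on all instances. For $p<p_1$, any $b$ and all large $T$, no policy has $\mathrm{Reg}_T\le H^p(\log T)^b$ on all instances.*

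## 5 Performance with Constraints on the Worst Case and the Leading Term

### 5.1 Bounded Worst-Case Regret

An operator may insist that regret never exceed $B$. The next result gives the instance-wise price of this requirement.

**Theorem 3.** *Let $3\le K\le T^{1/4}$ and $K^{1/3}T^{2/3}\le B\le T/60$, and put*
$$r^*=\frac{KT}{B}+\Big(\frac{K^9T^4}{B^3}\Big)^{1/10}.$$
*The following hold with $A$ depending only on $\alpha$.*

*(a) For every cost vector, CS-WS attains $\mathrm{Reg}_T\le A\min\{B,r^*H\}\log T$ on all instances.*

*(b) For some cost vector, every policy with $\mathrm{Reg}_T\le\min\{B,rH\}$ on all instances has $r\ge r^*/A$.*

In particular, a minimax optimal policy exceeds the instance-wise benchmark by a factor $\tilde\Omega(K^{2/3}T^{1/3})$ on some instance. The two terms of $r^*$ cross at $B=K^{1/7}T^{6/7}$.

### 5.2 Exact Leading Term

**Theorem 4.** *Let $K\ge3$ and $p_2=(1+\sqrt{17})/4$.*

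*(a) For every $p>p_2$, there are $\eta>0$ and $A$ such that Algorithm 2 (Appendix C) satisfies, for all $T$ and $\mu\in(0,1]^K$,*
$$\mathrm{Reg}_T(\mu)\le C(\mu)\log T+A\,H(\log T)^{1-\eta/3}+A\,H^p .$$
*It is consistent and attains the bound of Proposition 1.*

*(b) For every $p<p_2$, every $A_0$ and all large $T$, no policy has $\mathrm{Reg}_T\le A_0(H\log T+H^p)$ on all instances.*

The exponent $p_2$ exceeds $p_1$ because a cheap arm must be rejected with error probability about $1/T$. This multiplies its pulls by $\log T$, and each of those pulls is exposed to an undetected witness.

## 6 Conclusion and Future Work

We have identified the instance-wise optimal regret for bandits with cost subsidy and characterized the finite-time guarantees that can be expressed through it. A positive subsidy and three distinct prices already force a polynomial gap between the asymptotic and finite-time answers.

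Some questions remain. Theorem 4 leaves open the endpoint $p=p_2$. The dependence on $K$ is sharp in Theorem 3, but we have not determined it for general $F$. We have also assumed distinct costs and a known horizon.

---

# Supplementary Material

**Outline.** Appendix A collects preliminary facts. Appendix B proves the lower bounds, and Appendix C analyzes the algorithms.

## A Technical Lemmas

**Fact 1** (Garivier et al., 2019; Lattimore and Szepesvári, 2020, Chapters 14–15). *Stop a policy at a bounded stopping time, having observed $N_j$ rewards from arm $j$. The relative entropy of the stopped history under $\mu$ with respect to $\nu$ is $D=\frac12\sum_j\mathbf E_\mu[N_j](\mu_j-\nu_j)^2$. For any event $E$ determined by this history and the next choice of arm,*
$$|\Pr_\mu(E)-\Pr_\nu(E)|\le\sqrt{D/2},\qquad\Pr_\mu(E)\log\frac1{\Pr_\nu(E)}\le D+\log2 .$$

**Lemma 1.**

*(i) If $\mu_{i_*}-\gamma\mu_j\le d$ with $d>0$, then $\ell_j\le\gamma^{-2}Hd^2$.*

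*(ii) For each $i<i_*$, there is $w\ge i_*$ with $g=\gamma\mu_w-\mu_i>0$ and $(q_i+\gamma^2\kappa_w)/g^2\le H$. Since $g\le q_i$, it follows that $1/q_i\le1/g\le H$.*

*(iii) Suppose $i_*=2$ and $\mu_2/\gamma-\mu_j\ge\alpha/4$ for all $j\ne2$. If $w\ge2$ and $g=\gamma\mu_w-\mu_1>0$, then $H\le64K/\alpha^2+8(\ell_1+\ell_w)/g^2$.*

*Proof.* Part (i) follows from (1).

For (ii), if $C=\infty$, take a best arm. Otherwise let $a$ be optimal in (3). It exists because the feasible set is closed and $\ell_j>0$ for $j\ne i_*$. Put $z=\mu_i+a_i^{-1/2}$ and $g_j=\gamma\mu_j-\mu_i$. If $\gamma\mu_{i_*}\ge z$, take $w=i_*$. If not, (2) gives
$$\sum_{j>i_*:\ \gamma\mu_j>z}a_jg_j^2\ge\gamma^2 .$$
Take $w$ minimizing $\kappa_j/g_j^2$ over these indices, so that $\sum_{j>i_*}a_j\kappa_j\ge\gamma^2\kappa_w/g_w^2$. In both cases $g_w\ge a_i^{-1/2}$, so $a_iq_i\ge q_i/g_w^2$. Adding the contributions proves (ii).

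For (iii), start with $a_j=32/\alpha^2$, which handles (1). Add $8/g^2$ to $a_1$, and also to $a_w$ if $w>2$. If $z\ge\mu_1+g/2$, the first term of (2) is at least 2. Otherwise $z\ge\gamma\mu_2$ forces $w>2$, and the term of arm $w$ is at least 2. ∎

**Lemma 2.** *If $k$ is not the optimal arm of $\nu\in(0,\infty)^K$, then $d_a^k(\nu)=0$. For all $\nu,\nu'$,*
$$|d_a^k(\nu)-d_a^k(\nu')|\le\Big(\sum_{j\ne k}a_j(\nu_j-\nu_j')^2\Big)^{1/2}+\frac{|\nu_k-\nu_k'|}{\gamma}\Big(\sum_{j\ne k}a_j\Big)^{1/2}.$$

*Proof.* If $k$ is infeasible, (1) vanishes for a best arm. If some $i<k$ is feasible, (2) vanishes at $z=\nu_i$.

For the inequality, write $z=\gamma\nu_k+t$ with $t\ge0$. The square roots of (1) and (2) are then weighted Euclidean norms of positive parts of affine functions of $\nu$. Apply the triangle inequality to each and take the infimum. ∎

**Lemma 3.** *The functions $\Phi$ and $\Psi$ are continuous and nondecreasing, and $\Phi(x)\le xF(x)$. If $F$ is $S$-admissible, then*
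$$\Phi(x)\ge x^2\quad(1\le x\le X),\qquad F(y)\ge\min\{y,X^2\}\quad(y\ge1).\tag{5}$$

*Proof.* Continuity is clear, and the choice $u=x$ gives $\Phi(x)\le xF(x)$.

Let $x'>x$ and let $u$ be allowed for $x'$. If $u\le x$, it is also allowed for $x$, where its value is no larger. If $u>x$, then $\min\{u^2,x'^2/u\}\ge x$, so its value is at least $xF(x)$. Thus $\Phi$ is nondecreasing.

For finite $S$, condition (4) at $x=\sqrt S$ shows that $X$ exists. The first alternative of (4) holds for $x<X$. It holds at $X$ by continuity, or because $F\ge1$ when $X=1$. This gives (5). ∎

## B Proof of Lower Bounds

*Proof of Proposition 1.* Suppose the lower limit is finite. Along a subsequence attaining it, let $\mathbf E_\mu[N_j]/\log T\to a_j$ for $j\ne i_*$.

Let $\nu$ have $\nu_{i_*}=\mu_{i_*}$, a different optimal arm, and $C(\nu)<\infty$. By consistency, the event $\{N_{i_*}>T/2\}$ has probability $1-o(1)$ under $\mu$ and at most $T^{-1+o(1)}$ under $\nu$. Fact 1 gives $\sum_{j\ne i_*}a_j(\mu_j-\nu_j)^2\ge2$.

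To obtain (1), raise $\mu_j$ just above $\mu_{i_*}/\gamma$. To obtain (2), raise $\mu_i$ just above $\max\{z,\mu_i\}$ and cap the means of arms $j>i_*$ at $z/\gamma$. An arbitrarily small perturbation of the coordinates other than $i_*$ ensures $C(\nu)<\infty$. Taking limits shows that $a$ is feasible in (3). ∎

For $1\le u\le x$ and either anchor, consider three instances from Definition 2. With a suitable constant $A_1$, they have the following properties.

| Instance | Optimal arm | Losses | Bound on $H$ |
|---|---|---|---|
| $\mu^{(1)}=\mu(\varepsilon/x,\varepsilon/u)$ | 2 | $\ell_1=\varepsilon/u$ | $A_1\min\{u^2,x^2/u\}$ |
| $\mu^{(2)}=\mu(-\varepsilon/x,-\varepsilon/x)$ | 1 | $\ell_j\ge\sigma$ for $j\ge2$ | $A_1x^2$ |
| $\mu^{(3)}=\mu(\varepsilon/x,\varepsilon/x)$ | 2 | $\ell_j\ge\sigma$ for $j\ge3$ | $A_1x$ |

Indeed, $\mu_2/\gamma-\mu_j\ge\alpha/2-3\varepsilon/\gamma^2\ge\alpha/4$ throughout the family. The first row follows from Lemma 1(iii) with $w=3$ and with $w=2$. The third row is the case $u=x$. For the second row, only the constraints (1) are present.

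*Proof of Theorem 1.* Let $A=\max\{A_1,19/\varepsilon,19/\sigma\}$ and $\tilde F(y)=AF(Ay)$. Let $\Phi$ and $\Psi$ be the functions associated with $\tilde F$. Suppose (4) fails at $x$ with $S=T$.

Then $\tilde F(x)\le x^2$, since otherwise both $\Phi(x)=x\tilde F(x)$ and $\Psi(x)$ would exceed $x^2$. Let $u$ attain the minimum in $\Phi(x)$, so that $u^2\ge\tilde F(x)$. If $\Phi(x)<x^2$, anchor the family at arm 2. Otherwise $\Psi(x)<x^2$, and we anchor it at arm 1.

Give the groups $\{1\}$, $\{2\}$ and $\{3,\dots,K\}$ the thresholds
$$t_1=\Phi(x)/3,\qquad t_2=\Psi(x)/3,\qquad t_3=\tilde F(x)/3\le t_2 .$$
Their sum is less than $T$. Stop, before observing the reward, at the first choice of arm that brings the count of a group to at least its threshold.

Compare $\mu(0,0)$ with any of the three instances. The unanchored arm among arms 1 and 2 has fewer than $x^2/3$ observations, and its mean moves by at most $\varepsilon/(\gamma x)$. Arm 3 has fewer than $u^2/3$ observations, and its mean moves by at most $2\varepsilon/(\gamma u)$. No other mean moves. Hence $D\le\varepsilon^2/\gamma^2$, and probabilities change by at most $1/24$.

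Under $\mu(0,0)$, some group $b$ causes the stop with probability at least $1/3$. It therefore reaches its threshold with probability at least $1/6$ under $\mu^{(b)}$. For $b=1,2,3$ respectively, the regret on $\mu^{(b)}$ is at least
$$\frac{\varepsilon}{18}\tilde F(\min\{u^2,x^2/u\}),\qquad\frac{\sigma}{18}\tilde F(x^2),\qquad\frac{\sigma}{18}\tilde F(x).$$
By the table and the choice of $A$, this exceeds $F(H(\mu^{(b)}))$, a contradiction. ∎

*Proof of Theorem 3(b).* Constants in this proof depend only on $\alpha$. Let $c_1=0$. Split the other arms into groups $G_2$ and $G_3$, each of size at least $K/4$. Give them distinct costs in $[\frac13,\frac13+\frac1{6T}]$ and in $[\frac23,1]$, respectively. Put $x=\sqrt{B/K}$, so that $K\le x\le T$.

Start with $\mu_1=\gamma/2$ and all other means equal to $1/2$. Arm 1 is optimal, so the other arms receive at most $3B$ pulls in expectation. Hence $\Pr(N_1\ge T/2)\ge0.9$, and some $j\in G_2$ has $\mathbf E N_j\le12x^2$.

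Raise $\mu_j$ by $\varepsilon/x$. By Fact 1, now $\Pr(N_1\ge T/2)\ge0.8$. Arm 2 is optimal, $\ell_1=\gamma\varepsilon/x$, and Lemma 1(iii) with $w=j$ gives $H\le Ax$. Thus $T/x\le Arx$, that is,
$$r\ge KT/(AB).$$

On this second instance, the arms of $G_3$ have loss at least $1/6$. So some $l\in G_3$ has $\mathbf EN_l\le m:=A'rx/K$. By the last display, we may take the constant $A'$ large enough that $m\ge K$.

Raise $\mu_l$ by $\varepsilon/\sqrt m$ as well. Then $\Pr(N_1\ge T/2)\ge0.7$ and $\ell_1\ge\gamma\varepsilon/\sqrt m$. Lemma 1(iii) with $w=l$ gives $H\le Am$. Hence $T\le Arm^{3/2}$, which rearranges to $r^{10}\ge K^9T^4/(AB^3)$. ∎

*Proof of Theorem 4(b).* We may assume $1<p<p_2$. Constants here also depend on $A_0$ and $p$. Suppose such a policy exists. Put $x=(\log T)^{1/(p-1)}$ and $u=A'x^{p/2}$, with $A'$ a large constant. For large $T$ we have $u\le x$. Anchor the family at arm 2, and let $E=\{N_1\le x^2\log T\}$.

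The regret on $\mu^{(2)}$ is polylogarithmic in $T$, so $E$ has probability at most $T^{-1/2}$ there. The instances $\mu^{(2)}$ and $\mu^{(3)}$ differ only in arm 1, by $2\varepsilon/x$. Stop before observing a pull that violates $E$. Fact 1, with $D\le2\varepsilon^2\log T$, shows that $E$ has probability at most $1/4$ under $\mu^{(3)}$ for large $T$.

On $\mu^{(3)}$, the guarantee gives $\mathbf EN_3\le Ax^p$. The instance $\mu^{(1)}$ differs from it only in arm 3, by at most $\varepsilon/(\gamma u)$. For $A'$ large, Fact 1 shows that $E$ has probability at most $1/2$ under $\mu^{(1)}$. Therefore
$$\frac{x^{1+p/2}}{A}\le\frac{\varepsilon x^2\log T}{2u}\le\mathrm{Reg}_T(\mu^{(1)})\le A\big(x^{2p-1}+x^{p^2}\big)\le2Ax^{p^2}.$$
For large $T$ this forces $p^2\ge1+p/2$, contradicting $p<p_2$. ∎

## C Performance of Algorithms

The *clean event* is that $|\hat\mu_j-\mu_j|\le\delta_j/4$ for all arms and all sample sizes up to $T$. By the sub-Gaussian tail bound, it fails with probability at most $2KTe^{-\beta/32}\le2K/T^2$. Lemmas 4 and 5 assume the clean event. On it, $i_*$ is always plausible, so $i\le i_*$.

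Put $\bar H=4H/\gamma^2$ if $S=\infty$ or $\Phi(X)\ge S$. Rule 4 is never reached in these cases. Otherwise put $\bar H=169H/(\gamma^4\sigma)$.

**Lemma 4.** *Every pair $(k,w)$ satisfies the following.*

*(a) $e_{kw}\le\delta_i+\delta_w$.*

*(b) If $i_*<k$, then $\ell_w\le\gamma^{-2}H(\delta_{i_*}+\delta_w)^2$.*

*(c) If $j$ is plausible or $j=w$, and $\delta_j\ge\max\{\delta_i,\delta_w\}$, then $q_j\le q_i+3\delta_j$.*

*Proof.* Part (a) follows from $e_{kw}\le\gamma U_w-L_i$ and $\gamma L_w\le U_i$. For any $l<k$,
$$\mu_l\le L_l+\delta_l<\gamma U_w+\delta_l\le\gamma L_w+\delta_w+\delta_l .$$
Taking $l=i_*$ and using Lemma 1(i) gives (b). For (c), take $l=i$. We have $\gamma L_w\le\mu_j+\delta_j$ both when $j$ is plausible and when $j=w$. So $\mu_i\le\mu_j+3\delta_j$. ∎

Call a finite $x\in[1,X]$ *cleared* if every pair has $1/e_{kw}\ge x$ or $(c_w-c_k)/e_{kw}^2\ge F(x)$. The next lemma is the main step. It bounds the unknown quality loss of arm $i$ in terms of the unknown difficulty $H$.

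**Lemma 5.** *Suppose $i<i_*$. Then there is a pair $(i_*,v)$ with $\kappa_v/e_{i_*v}^2\le H/\gamma^2$. Moreover, if $x$ is cleared, then*
$$x\le\bar H\qquad\text{and}\qquad q_i\le\delta_i+\frac{5F(\bar H)}{\gamma\,\Phi(x)}.$$

*Proof.* Let $l$ have the largest mean among the arms cheaper than $i_*$. Let $v$ be its witness from Lemma 1(ii), with gap $g=\gamma\mu_v-\mu_l$. Then $(i_*,v)$ is a pair, and its margin satisfies $e\ge g+\gamma\delta_v/4$. Put $u=1/\max\{q_l,e\}$. Lemma 1(ii) gives
$$\frac1{e}\le\frac1{ue^2}\le H,\qquad\frac{\kappa_v}{e^2}\le\frac H{\gamma^2}.$$
Since $i$ is plausible,
$$q_i=q_l+\mu_l-\mu_i\le q_l+\gamma\mu_v-\mu_i\le q_l+\delta_v+\delta_i\le\delta_i+\frac5{\gamma u}.$$
It remains to show that $x\le\bar H$ and $\Phi(x)\le uF(\bar H)$.

If $m_*$ is a best arm, then $(i_*,m_*)$ is a pair with margin at least $q_l$. Since $x$ is cleared and costs lie in $[0,1]$, every margin is at most $1/\min\{x,\sqrt{F(x)}\}$. Hence $u\ge\min\{x,\sqrt{F(x)}\}$.

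If $1/e\ge x$, then $\bar H\ge x$ and $\bar H\ge x^2/u$. The value $u'=\min\{u,x\}$ is allowed in the definition of $\Phi(x)$, and $x^2/u'\le\bar H$. So $\Phi(x)\le uF(\bar H)$.

If $1/e<x$, then $F(x)\le\kappa_v/e^2\le\min\{\bar H,x^2\}$. By (5), $x\le F(x)\le\bar H$. The value $u'=\sqrt{F(x)}\le u$ is allowed, and $u'^2\le\bar H$. Again $\Phi(x)\le uF(\bar H)$. ∎

*Proof of Theorem 2.* We claim that, on the clean event, every arm $j$ chosen by Rules 1–4 satisfies
$$\ell_j\min\{n_j,S\}\le AF(\bar H),\tag{6}$$
where $A$ depends only on $\alpha$. Apply (6) at the last pull of each arm. Since $\ell_j\le2$ and $F\ge1$, the final counts satisfy $\ell_jN_j\le AF(\bar H)(\beta+N_j/S)$. Summing over arms, and adding $4K/T$ for the failure of the clean event, proves the theorem.

**Rule 1.** By Lemma 5, $i=i_*$, so the loss is zero.

**Rule 2.** Let $x\le X$ be the level of $(k,w)$. In both branches $\delta_j\ge\max\{\delta_i,\delta_w\}$, so Lemma 4(a) gives
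$$n_j\le4/e_{kw}^2\le4x^2 .$$
If $x=1$, we are done. Otherwise $x$ is cleared, by its minimality and the continuity of $F$. Since $\ell_jn_j\le8X^2$, by (5) it suffices to prove $\ell_jn_j\le A(\bar H+F(\bar H))$.

Suppose first that $i=i_*$. If $j=i$, the loss is zero. Otherwise $\delta_w>\delta_i$, and Lemma 4(b) gives $\ell_wn_w\le\bar H$. This settles $j=w$. If $i<j<k$, branch (a) did not apply, so $\kappa_w>\delta_w$. By Lemma 4(c),
$$\ell_jn_j\le(\kappa_j+3\delta_j)n_j\le\kappa_wn_w+3/\delta_w\le4\kappa_wn_w\le4\bar H .$$

Suppose now that $i<i_*$. Lemmas 4(c) and 5, together with (5), give
$$q_jn_j\le4\sqrt{n_j}+\frac{5F(\bar H)n_j}{\gamma x^2}\le8\bar H+\frac{20F(\bar H)}\gamma .\tag{7}$$
The cost gap is zero unless $j>i_*$. In that event there are three cases.

- In branch (a), $\kappa_jn_j\le\delta_wn_w\le2x\le2\bar H$.
- In branch (b) with $k\le i_*$, we have $j=w$. Then $\kappa_jn_j\le4(c_w-c_k)/e_{kw}^2\le4F(x)\le4F(\bar H)$.
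- In branch (b) with $i_*<k$, the plausible arm $i_*$ was passed over, so $\delta_{i_*}<\delta_w$. Lemma 4(b) gives $\kappa_jn_j\le\kappa_wn_w\le\bar H$.

**Rule 3.** All levels exceed $X$, so $X$ is cleared. We may assume $i<i_*$. By Lemmas 3 and 5, $\sqrt S\le\sqrt{XF(X)}\le F(X)\le F(\bar H)$. Hence
$$q_i\min\{n_i,S\}\le\sqrt S+5F(\bar H)/\gamma\le6F(\bar H)/\gamma .$$

**Rule 4.** Here $X$ is cleared and $F(X^2)\ge S$. If $\bar H\ge X^2$, then (6) is immediate. So assume $\bar H<X^2$, which gives $F(\bar H)\ge\bar H$.

*Branch (a).* If $i=i_*$, then either $j=i$ or Lemma 4(b) gives $\ell_jn_j\le\bar H$. If $i<i_*$, the pair in Lemma 5 has $v>i_*$, so $\kappa_v\ge\sigma$. Then $n_j\le4/e_{kw}^2\le4/e_{i_*v}^2\le\bar H$.

*Branch (b).* Let $d=\delta_j$ be the largest of the three widths. We have $L_h\ge\mu^*-d$, and hence $L_i\ge\gamma\mu^*-2d$. The inequalities $\gamma U_w>L_i$ and $L_w<\gamma U_h$ give
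$$\gamma\mu_w\ge\gamma\mu^*-3d,\qquad\mu_w\le\gamma\mu^*+2d .$$
Thus $\alpha\mu^*\le5d/\gamma$. All three arms have mean at least $\gamma\mu^*-3d$, so
$$\mu_{i_*}-\gamma\mu_j\le2\alpha\mu^*+3d\le13d/\gamma .$$
Lemma 1(i) gives $\ell_jn_j\le\bar H$.

*Branch (c).* Arm $w$ is feasible, so $i_*\le w$. Let $d=\max\{\delta_w,1/X\}$.

If $j>i_*$, then $\delta_{i_*}<d$, and Lemma 4(b) with $\ell_w\ge\sigma$ gives $d^{-2}\le\bar H<X^2$. So $d=\delta_w$ and $n_j\le n_w\le\bar H$.

If $j<i_*$, then $\kappa_j=0$, $n_j\le X^2$ and $\delta_j\ge\max\{\delta_i,\delta_w\}$. So (7) holds with $x=X$. ∎

*Proof of Corollary 1.* For $F(y)=\rho y$ with $\rho\ge1$,
$$\Phi(x)=\min\{\rho^{5/2}x^{3/2},\rho x^2\},\qquad\Psi(x)=\rho x^2 .$$
The first alternative in (4) holds exactly for $x\le\rho^5$. So $F$ is $T$-admissible exactly when $\rho^{11}\ge T$. Theorems 1 and 2 give (a).

For $F(y)=y^p$ with $1\le p\le2$, we have $\Phi(x)=\min\{x^{p^2+p/2},x^{1+p}\}$. So $F$ is $\infty$-admissible when $p\ge p_1$.

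Conversely, let $1\le p<p_1$ and $F(y)=Dy^p$, with $D\ge1$ polylogarithmic in $T$. At $x=T^{1/4}$ and for large $T$,
$$\Phi(x)\le\sqrt{F(x)}\,F(F(x))=D^{p+3/2}x^{p^2+p/2}<x^2,\qquad\Psi(x)<T .$$
So (4) fails, and Theorem 1 gives (b). ∎

*Proof of Theorem 3(a).* Take $S=T/K$, $M=B/K$, $\rho=r^*/K$ and $F(y)=\min\{\rho y,M\}$. Then
$$S^{2/3}\le M<S,\qquad\rho M\ge S,\qquad\rho^{10}M^3\ge S^4 .$$
In particular, $\rho^{10}\ge M$. For $x\le\sqrt M$, we have $\Psi(x)\ge x^2$ and
$$\Phi(x)=\min\{\rho^{5/2}x^{3/2},\ \rho x^2,\ Mx,\ M\sqrt{\rho x}\}\ge x^2 .$$
At $x=\sqrt M$, each of the four terms is at least $S$. For the last term, use $\rho^{1/2}M^{5/4}\ge S^{1/2}M^{3/4}\ge S$. Since $\Phi$ is nondecreasing, $F$ is $S$-admissible. Apply Theorem 2. ∎

It remains to prove Theorem 4(a). Fix $p>p_2$ and let constants also depend on $p$. Set
$$\eta=\frac{\min\{p-p_2,1\}}{10},\quad\Lambda=\log T,\quad\theta=\Lambda^{-\eta},\quad T_0=\lceil\Lambda^{50}\rceil,\quad m(x)=\theta\Lambda x+x^{p_2}.$$
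To *fall back* means to run CS-WS afresh with horizon $T$, $S=\infty$ and $F(y)=y^{6/5}$. Since $6/5>p_1$, this incurs expected regret at most $AH^{6/5}\Lambda$.

**Algorithm 2: CS-WS with Verification**

If the three stages have not ended after $T_0$ rounds, fall back. Stages 1 and 2 share their samples and use $\beta_0=\lceil96\log T_0\rceil$ in place of $\beta$.

1. **Identification.** Run CS-WS with $S=\infty$ and $F(y)=y^{6/5}$ until there is no pair. Set $k=i$.
2. **Planning.** Whenever arm $k$ has fewer pulls than another arm, pull it first. For $x=1/\sigma,2/\sigma,4/\sigma,\dots$, do the following.
   - (a) Pull arms until $n_j\ge m(x)$ for all $j$.
   - (b) While some $j\ne k$ has $n_j<x/(\theta\underline\ell_j)$, pull it. Here, with the current intervals,
     $$\underline\ell_j=\max\Big\{(c_j-c_k)_++\big(\gamma\max_lL_l-U_j\big)_+,\ 1/x\Big\}.$$
   - (c) Let $\hat a$ minimize $\sum_{j\ne k}\underline\ell_ja_j$ subject to $d_a^k(\hat\mu^+)^2\ge2$, where $\hat\mu^+$ is the positive part of $\hat\mu$. Let $V$ be the minimum, or $\infty$ if the program is infeasible. If $V\le x$, go to Stage 3.
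3. **Verification.** Take $M_j=\lceil(1+\theta^{1/3})\Lambda\hat a_j\rceil$ fresh samples of each arm $j\ne k$. Take $M_k=\lceil\sum_{j\ne k}M_j/(\theta\gamma^2)\rceil$ fresh samples of arm $k$. Let $\tilde\mu$ be the vector of their means. If $d_M^k(\tilde\mu)\ge(1+\sqrt\theta)^2\sqrt{2\Lambda}$, commit to arm $k$. Otherwise, fall back.

*Proof of Theorem 4(a).* We may assume that $C<\infty$ and that $T$ exceeds a constant. Let $a^*$ be optimal in (3). In Steps 1–4 we work on the clean event for horizon $T_0$.

**Step 1: Identification.** By Lemma 5, Stage 1 can only return $k=i_*$. By (6), its regret is at most $A\beta_0H^{6/5}$. Every pull in it has $n_j\le AH^2$. This follows from Lemma 5 when $i<i_*$, and from Lemma 4(b) with $\ell_w\ge\sigma$ when $i=i_*$.

**Step 2: Planning ends with $x\le AH$.** At step (c), any allocation with $\sum_j\underline\ell_ja_j\le x$ satisfies $a_j\le\theta n_j\le\theta n_k$. For such allocations, Lemma 2 gives
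$$|d_a^k(\hat\mu^+)-d_a^k(\mu)|\le A\sqrt\theta .\tag{8}$$
If $\sum_j\underline\ell_ja_j^*\le x$, then (8) shows that $(1+A\sqrt\theta)a^*$ is feasible in step (c). So in all cases
$$\min\{V,x\}\le(1+A\sqrt\theta)\sum_j\underline\ell_ja_j^* .\tag{9}$$
For $x\ge H$, Lemma 1(ii) and $x\ge1/\sigma$ give $\ell_j\ge1/x$ for $j\ne k$, and hence $\underline\ell_j\le\ell_j$. By (9), planning then ends as soon as $x>2H$.

**Step 3: A dichotomy.** Fix a phase and write $m=m(x)$ and $\delta=m^{-1/2}$. After step (a), $\ell_j\le\underline\ell_j+2\delta$. Also $\delta/\theta<\sigma$ for large $T$. Call the phase *hard* if $H\ge\theta^3m$, and *easy* otherwise.

We have $\Lambda x\le m/\theta$, $x\le m^{1/p_2}$ and $\frac12+\frac1{p_2}=p_2$. In a hard phase, $H\ge\theta^4\Lambda\ge\Lambda^{1/2}$, and so
$$\Lambda\delta x^2\le m^{p_2}/\theta\le\theta^{-5}H^{p_2}\le H^p .\tag{10}$$

In an easy phase, let $j<k$ have $q_j\le3\delta/\theta$, and put $g_j=\gamma\mu_k-\mu_j$. Apply (2) to $a^*$ with $z=\max\{\gamma\mu_k,\mu_j\}$. The sum over dearer arms is at most $(H/\sigma)(q_j/\gamma)^2\le A\theta$. Therefore
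$$g_j>0\qquad\text{and}\qquad a_j^*g_j^2\ge2-A\theta\ge1 .\tag{11}$$

**Step 4: Regret of planning and verification.** Step (a) has total regret at most $A\beta_0(\theta\Lambda H+H^{p_2})$.

Consider a pull of $j$ in step (b). If $\underline\ell_j\ge\delta$, then $\ell_jn_j\le3x/\theta$. Otherwise $j<k$ and $q_j\le3\delta$, and there are three cases.

- In a hard phase, $\ell_jn_j\le3\delta x^2/\theta\le3H^p/(\theta\Lambda)$ by (10).
- In an easy phase, (11) gives $q_j/g_j^2\le H$. If $\delta_j\ge g_j/4$, then $\ell_jn_j\le16H$.
- In an easy phase with $\delta_j<g_j/4$, we have $\underline\ell_j\ge\gamma L_k-U_j\ge g_j/2$. Hence
  $$\ell_jn_j\le\frac{2q_jx}{\theta g_j}\le\frac{2x\sqrt{3\delta H}}\theta\le\frac{AH^{3/2-p_2/4}}\theta\le\frac{AH^{p_2}}\theta .$$

Now $\beta_0=O(\log\Lambda)$. Treating $H\le\Lambda$ and $H>\Lambda$ separately gives $H^{p_2}\Lambda^{2\eta}\le H\Lambda^{1/2}+H^p$. So Stages 1 and 2 together have regret at most $A(H\Lambda^{1-\eta/3}+H^p)$.

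When planning ends, $\sum_j\hat a_j\le x^2$, and (8) gives $d_{\hat a}^k(\mu)\ge\sqrt2-A\sqrt\theta\ge1$. Taking $z=\gamma\mu^*$ in (2) shows that $q_j\ge1/x$ for $j<k$. Hence $\underline\ell_j\le\ell_j$ for all $j\ne k$. We claim that
$$\sum_j\ell_j\hat a_j\le(1+A\sqrt\theta)C+2H^p/\Lambda .\tag{12}$$
In a hard phase, the left side is at most $V+2\delta x^2$, so (9) and (10) give (12).

In an easy phase, let $J=\{j\ne k:\underline\ell_j<\delta/\theta\}$. Every $j\in J$ satisfies (11). Let $\hat g_j=\gamma\hat\mu_k^+-\hat\mu_j^+$. Minimality of $\hat a$ gives $\hat a_j(\hat g_j)_+^2\le2$, because for $\hat g_j>0$ the value $2/\hat g_j^2$ already satisfies every constraint involving arm $j$.

Since $|\hat g_j-g_j|\le\delta_j\le\sqrt{\theta/\hat a_j}$, inequality (11) yields $\hat a_j\le(1+A\sqrt\theta)a_j^*$ on $J$. Outside $J$ we have $\ell_j\le(1+2\theta)\underline\ell_j$. Using (9),
$$\sum_j\ell_j\hat a_j\le(1+2\theta)V+\sum_{j\in J}(\ell_j-\underline\ell_j)\hat a_j\le(1+A\sqrt\theta)\sum_j\ell_ja_j^* .$$
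This proves (12). So the pulls of Stage 3 have regret at most $(1+A\theta^{1/3})C\Lambda+AH^p$.

**Step 5: Errors and fallback.** Given Stages 1 and 2, the variable $Z^2=\sum_{j=1}^KM_j(\tilde\mu_j-\mu_j)^2$ is chi-squared with $K$ degrees of freedom. Gaussian concentration gives $\Pr(Z\ge\sqrt K+t)\le e^{-t^2/2}$. By Lemma 2,
$$|d_M^k(\tilde\mu)-d_M^k(\mu)|\le(1+\sqrt\theta)Z .$$

If $k\ne i_*$, then $d_M^k(\mu)=0$, so committing requires $Z\ge(1+\sqrt\theta)\sqrt{2\Lambda}$. For large $T$ this has probability at most $1/T$, whether or not the clean event holds. Wrong commitments therefore contribute at most 2 to the regret.

On the clean event, $d_M^k(\mu)\ge\sqrt{(1+\theta^{1/3})\Lambda}\,(\sqrt2-A\sqrt\theta)$. For large $T$, rejection then requires $Z\ge\sqrt{\theta\Lambda}$, which has probability at most $1/\Lambda$. The clean event itself fails with probability at most $2K/T_0^2$, and the three stages never lose more than $2T_0$. These two events contribute at most $AH^{6/5}$, including the fallback.

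Finally, on the clean event the three stages need at most $AH^2\Lambda^2$ rounds. If they are cut off at $T_0$, then $H\ge\Lambda^{20}$, and the fallback has regret at most $AH^{6/5}\Lambda\le AH^{5/4}\le AH^p$.

Adding these contributions gives the stated bound. The restriction $\mu_j\le1$ was used only to bound the losses by 2. So the bound holds on all of $(0,\infty)^K$ with $A$ also depending on $\mu^*$. This gives consistency and equality in Proposition 1. ∎
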